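# Discrete-time Layered-network Epidemics Model with Multiple Resources: A Short Proof of Endemic Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the endemic stability theorem of Cui, Liu, Jardón-Kojakhmetov and Cao for the discrete-time networked SIWS (susceptible-infected-water-susceptible) model. Under their assumptions, which include strong connectivity and a bound on the sampling period, a virus above the epidemic threshold has a unique endemic equilibrium. It is stable and attracts every nonzero state. We write each update as a weighted average and compare the upper and lower limits of solutions. Existence, uniqueness and convergence then follow together, and the only imported result is the existence of a Perron vector. The argument also covers competitors at or below the threshold, provided the dominant virus survives the first step. It further covers time-varying rates with a common endemic equilibrium, provided the graph is fixed or the rates are symmetric, and every healing and decay rate has a divergent sum. Examples show that the survival and divergence conditions, which the original statements omit, cannot be removed.

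## 1 Introduction

Networked epidemic models describe the spread of a disease through interacting groups of people. A basic question is whether the infection disappears or settles at a positive level. For the continuous-time susceptible-infected-susceptible (SIS) model, the answer goes back to [11]; see [13] for an overview. Discrete-time models are analysed in [1, 2, 12, 14].

A pathogen may also travel through a shared resource, such as water, which leads to SIWS models [9]. Cui, Liu, Jardón-Kojakhmetov and Cao [5] introduced a discrete-time SIWS model with several resources. Their central result, [5, Theorem 3], is the global stability of the endemic equilibrium. Their Theorems 9, 11 and 15 extend it to time-varying rates and competing viruses.

Three routes to results of this type are available. The proof in [5] imports the equilibrium from a Brouwer fixed-point argument, derives error dynamics, and applies a Lyapunov function and an invariance argument to an auxiliary system. A shorter proof for two viruses without resources is given in [6, Theorem 3]. It quotes both the existence of the equilibrium and a general convergence theorem for strongly order-preserving maps. The simplest self-contained route we know is the classical one for monotone concave maps [10, 15]; see [1, 2] for SIS maps. One shows that the update is monotone, constructs an increasing and a decreasing orbit, identifies their limits, and squeezes the other orbits between them. Competition then needs an additional perturbation argument, for instance of the kind developed in [4].

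Our proof works directly with the upper and lower limits of the given solution. Its ingredients are classical. The steady-state map is that of [13, 16], extended to resources. The lower bound by a small Perron vector and the maximal-ratio comparison come from the theory of concave maps [10] and also appear in [13]. Deriving inequalities for upper and lower limits is the idea behind the method of fluctuations [7]. What we add is their combination through the averaging identity (6) below.

The contributions of this paper are as follows. 1) We prove [5, Theorem 3] under its original hypotheses, together with the existence and uniqueness of the equilibrium. We need no fixed-point theorem, error system, Lyapunov function, auxiliary orbit or theory of monotone systems. 2) The same steps treat any number of competitors at or below the threshold, without a perturbation theorem. The dominant virus converges exactly when it survives the first step. 3) For time-varying rates with a common endemic equilibrium, on a fixed graph or with symmetric rates, we give a necessary and sufficient condition for global convergence. 4) We show that three companion statements in [5] fail in boundary cases, and we prove corrected versions.

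Section 2 sets up the single-virus model and Section 3 states the results for it. Section 4 treats competing viruses, Section 5 gives the examples, and Section 6 concludes. The proofs are in the appendix.

*Notations:* We write $[n]=\{1,\dots,n\}$. Inequalities between vectors or matrices are entrywise, and $a\gg b$ means $a_i>b_i$ for every $i$. The largest real part of an eigenvalue of $M$ is $s_1(M)$. For a bounded sequence $z(t)$, the entrywise upper and lower limits are $\overline z$ and $\underline z$. Stability means Lyapunov stability relative to the system domain.

## 2 Preliminaries and Single-virus Model Description

In this section we recall the model and assumptions of [5] and rewrite the dynamics.

### 2.1 Preliminaries

The graph of a nonnegative square matrix $A$ has an edge from $j$ to $i$ when $A_{ij}>0$. The matrix is *irreducible* if this graph is strongly connected. It is *primitive* if some power of it has only positive entries. Appendix 7.1 states the facts we use about such matrices.

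### 2.2 Model Description

There are $n\ge1$ groups and $m\ge1$ resources. The state is $z=(x,w)\in\mathbb R^{n+m}$, where $x_i$ is the infected fraction of group $i$ and $w_j$ is the pathogen concentration in resource $j$. Put

$$
B_f=\begin{bmatrix}B&B_w\\ C_w&\mathbf 0\end{bmatrix},\qquad
D_f=\operatorname{diag}(\delta_1,\dots,\delta_n,\delta^w_1,\dots,\delta^w_m). \tag{1}
$$

Here $B=[\beta_{ij}]$, $B_w=[\beta^w_{ij}]$ and $C_w=[c^w_{jk}]$ contain the group-to-group, resource-to-group and group-to-resource rates. The diagonal entries of $D_f$, also written $d_1,\dots,d_{n+m}$, are the healing and decay rates. With sampling period $h$ and $Z=\operatorname{diag}(x_1,\dots,x_n,0,\dots,0)$, the model is

$$
z(t+1)=(I-hD_f)z(t)+h\,(I-Z(t))B_fz(t). \tag{2}
$$

The *healthy state* is $z=\mathbf 0$, and an *endemic equilibrium* is an equilibrium $z^*\gg\mathbf 0$. The threshold is expressed through

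$$
M=I-hD_f+hB_f,\qquad \rho=s_1(M).
$$

### 2.3 Technical Assumptions

For a constant $w_{\max}$, let

$$
\mathcal D=[0,1]^n\times[0,w_{\max}]^m,\qquad
\kappa_i=\sum_{j=1}^n\beta_{ij}+w_{\max}\sum_{j=1}^m\beta^w_{ij}. \tag{3}
$$

**Assumption 1.** We have $h>0$, $B_f\ge\mathbf 0$, $z(0)\in\mathcal D$, and $0<hd_i\le1$ for all $i\in[n+m]$. Moreover, $\sum_kc^w_{jk}\le\delta^w_jw_{\max}$ for all $j\in[m]$, and $h\kappa_i\le1$ for all $i\in[n]$.

**Assumption 2.** The graph of $B_f$ is strongly connected.

**Assumption 3.** For all $i\in[n]$, $h(\delta_i+\kappa_i)\le1$.

By Assumption 2, no row of $B_f$ vanishes. Hence $w_{\max}>0$ and $\kappa_i>0$, and Assumption 3 implies $h\delta_i<1$.

Let $R=D_f^{-1}B_f$. For $z\ge\mathbf 0$, define

$$
g_i(z)=\frac{(Rz)_i}{1+(Rz)_i}\quad(i\le n),\qquad g_i(z)=(Rz)_i\quad(i>n). \tag{4}
$$

We call $g_i(z)$ the *target* of node $i$. It is the level at which the node would be at rest if its exposure were frozen. The map $g$ is continuous and order preserving, and $g(z)\le Rz$. For $\lambda\ge0$,

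$$
g_i(\lambda z)=\frac{\lambda g_i(z)}{1+(\lambda-1)g_i(z)}\quad(i\le n),\qquad g_i(\lambda z)=\lambda g_i(z)\quad(i>n). \tag{5}
$$

**Lemma 1.** *Under Assumption 1, the solution of (2) stays in $\mathcal D$ and satisfies*

$$
z_i(t+1)=(1-\alpha_i(t))\,z_i(t)+\alpha_i(t)\,g_i(z(t)), \tag{6}
$$

*where $\alpha_i(t)=hd_i+h(B_fz(t))_i$ for $i\le n$ and $\alpha_i(t)=hd_i$ for $i>n$. If Assumption 3 also holds, then $hd_i\le\alpha_i(t)\le1$.*

**Proof.** See Appendix 7.2.

Thus Assumption 3 ensures that each node moves towards its target without passing it.

## 3 Main Results on the Single-virus Model

We begin with constant rates and then let them vary.

### 3.1 Healthy State Behaviour

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $\rho\le1$. Then the healthy state of (2) is stable and attracts all of $\mathcal D$.*

**Proof.** See Appendix 7.4.

### 3.2 Endemic Behaviour

The following is the main theorem. It is [5, Theorem 3], with existence and uniqueness included.

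**Theorem 2.** *Suppose that Assumptions 1–3 hold and $\rho>1$. Then (2) has exactly one nonzero equilibrium $z^*$ in $\mathcal D$, and $z^*\gg\mathbf 0$. This equilibrium is stable and attracts all of $\mathcal D\setminus\{\mathbf 0\}$, while $\mathbf 0$ is unstable.*

**Proof.** See Appendix 7.5.

The mechanism is as follows. Averaging gives $\overline z\le g(\overline z)$ and $\underline z\ge g(\underline z)$. Once $\underline z\gg\mathbf 0$ is known, a ratio comparison turns these inequalities into $\overline z\le\underline z$. The equilibrium appears as the limit, so it does not have to be constructed beforehand.

### 3.3 Larger Sampling Periods

The next result is the corrected form of [5, Theorem 1], which does not use Assumption 3. None of our theorems depends on it.

**Proposition 3.** *Suppose that Assumptions 1–2 hold.*

*i) If $\rho>1$, the equilibria in $\mathcal D$ are $\mathbf 0$ and one endemic equilibrium.*

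*ii) If $\rho\le1$, then $\mathbf 0$ is the only equilibrium in $\mathcal D$ and is stable. It attracts all of $\mathcal D$ if and only if $\rho<1$ or $M$ is primitive.*

**Proof.** See Appendix 7.6.

The matrix $M$ is primitive as soon as $hd_i<1$ for some $i$.

### 3.4 Time-varying Spreading Parameters

Now replace $B_f,D_f$ in (2) by $B_f(t),D_f(t)$, keeping $h$ and $w_{\max}$ fixed.

**Theorem 4.** *Suppose that Assumptions 1–3 hold at every time and that all pairs $(B_f(t),D_f(t))$ have the same endemic equilibrium $z^*\in\mathcal D$. Suppose also that the graph of $B_f(t)$ is independent of $t$, or that every $B_f(t)$ is symmetric. Then $z^*$ is stable. It attracts all of $\mathcal D\setminus\{\mathbf 0\}$ if and only if*

$$
\sum_{t\ge0}d_i(t)=\infty\qquad\text{for every }i\in[n+m]. \tag{7}
$$

**Proof.** See Appendix 7.7.

In [5, Theorem 9], symmetry is required and (7) is not stated. Condition (7) holds automatically when the system switches among finitely many parameter pairs. On a fixed graph, which is the setting of [5, Remark 1], Theorem 4 shows that symmetry is unnecessary.

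## 4 Extension to the Multi-virus Model

In this section several viruses compete for the same susceptible population.

### 4.1 Model Set-up

Consider $l\ge2$ viruses, indexed by a superscript. The model of [5] is

$$
z^a(t+1)=(I-hD^a_f)z^a(t)+h\Big(I-\sum_{b=1}^lZ^b(t)\Big)B^a_fz^a(t),\qquad a\in[l]. \tag{8}
$$

Its domain is

$$
\mathcal E=\Big\{(z^1,\dots,z^l):\ z^a\in\mathcal D^a\text{ for all }a,\ \ \sum_ax^a_i\le1\text{ for all }i\in[n]\Big\}.
$$

### 4.2 Technical Assumptions

The following collects Assumptions 1b–3b of [5].

**Assumption 4.** Each virus satisfies Assumptions 1–3, the initial state lies in $\mathcal E$, and $h\sum_a\kappa^a_i\le1$ for all $i\in[n]$.

### 4.3 Analytical Results of the Time-invariant Case

Fix a virus $k$, and let $\mathcal H\subset\mathcal E$ be the invariant set on which $z^k=\mathbf 0$.

**Theorem 5.** *Suppose that Assumption 4 holds, $\rho^k>1$, and $\rho^a\le1$ for all $a\ne k$. Let $z^*$ be the endemic equilibrium of virus $k$ alone, and put $E^*=(\mathbf 0,\dots,z^*,\dots,\mathbf 0)$.*

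*i) A solution of (8) converges to $E^*$ if $z^k(1)\ne\mathbf 0$, and to the healthy state otherwise. In particular, these are the only equilibria in $\mathcal E$.*

*ii) The equilibrium $E^*$ is stable. The healthy state is stable relative to $\mathcal H$.*

*iii) If $h\delta^{wk}_j<1$ for all $j\in[m]$, the domain of attraction of $E^*$ is $\mathcal E\setminus\mathcal H$.*

**Proof.** See Appendix 7.8.

The domain $\mathcal E\setminus\mathcal H$ is asserted in [5, Theorem 11] also when some $h\delta_j^{wk}=1$. Example 3 shows that this can fail. Part i) gives the exact domain in every case.

### 4.4 Time-varying Parameters

**Theorem 6.** *Suppose that Assumption 4 holds at every time, and that virus $k$ satisfies the hypotheses of Theorem 4 and condition (7). For each $a\ne k$, suppose there are constant matrices of the form (1), with $D^a_{f\min}$ having positive diagonal, such that*

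$$
B^a_f(t)\le B^a_{f\max},\qquad D^a_f(t)\ge D^a_{f\min},\qquad s_1(I-hD^a_{f\min}+hB^a_{f\max})\le1 .
$$

*Then the conclusions of Theorem 5 hold, with the condition in iii) imposed at $t=0$.*

**Proof.** See Appendix 7.9.

This is the corresponding corrected form of [5, Theorem 15].

## 5 Examples

The following examples show why Proposition 3 and Theorems 4–6 differ from the statements in [5]. In each of them, $n=m=1$ and $w_{\max}=1$.

**Example 1 (oscillation at the threshold).** Take $h=1$, $D_f=I$ and $B_f=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. Assumptions 1–2 hold and $\rho=1$. The update is $(x,w)\mapsto((1-x)w,\,x)$, which exchanges $(c,0)$ and $(0,c)$ for every $c\in(0,1]$. Hence the healthy state is not attractive, contrary to [5, Theorem 1 i)].

**Example 2 (summable rates).** Take $h=1/3$, $D_f(t)=2^{-t}I$ and $B_f(t)=2^{-t}\left[\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right]$. The matrices are symmetric, Assumptions 1–3 hold, and $z^*=(1/2,1/2)$ at every time. Thus the stated hypotheses of [5, Theorem 9] are met. Condition (7) fails, so by Theorem 4 some nonzero solutions do not converge to $z^*$.

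**Example 3 (extinction in one step).** Take $h=1$ and

$$
B^1_f=\begin{bmatrix}0&1/2\\1&0\end{bmatrix},\quad D^1_f=\operatorname{diag}(\tfrac14,1),\qquad
B^2_f=\begin{bmatrix}0&1/4\\1&0\end{bmatrix},\quad D^2_f=\operatorname{diag}(\tfrac12,1).
$$

Assumption 4 holds and $\rho^1>1>\rho^2$. Start from $z^1(0)=(0,1)$ and $z^2(0)=(1,0)$. Nobody is susceptible at time $0$, and the resource is cleared in one step. Hence $z^1(1)=\mathbf 0$, although the initial state lies outside $\mathcal H$.

## 6 Conclusion and Discussion

Under the assumptions of [5], the SIWS update is a weighted average of the current state and an order-preserving target. This reduces the endemic stability theorem to a scalar lemma on averages and one ratio comparison.

For one virus with constant rates, the saving over the classical monotone-concave proof is modest: the monotonicity of the update and the two auxiliary orbits are no longer needed. The saving is larger with competition, because upper and lower limits are unaffected by a vanishing change in the target. We have not treated two or more viruses above the threshold, or endemic convergence without Assumption 3.

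## 7 Appendix

### 7.1 Properties of a nonnegative matrix

Under Assumptions 1–2, $M$ is nonnegative and irreducible. By the Perron–Frobenius theorem [8, Chapter 8], its spectral radius equals $\rho=s_1(M)$, and $Mu=\rho u$ for some $u\gg\mathbf 0$. This equation reads $Ru-u=(\rho-1)(hD_f)^{-1}u$. Therefore

$$
Ru\le u\ \text{ if }\rho\le1,\qquad Ru\gg u\ \text{ if }\rho>1. \tag{9}
$$

Only Proposition 3 uses the following further facts; see [3, Chapter 2] and [8, Chapter 8].

- There is $v\gg\mathbf 0$ with $v^\top M=\rho v^\top$ and $v^\top u=1$.
- If $M$ is primitive, then $(M/\rho)^t\to uv^\top$.
- Otherwise, the nodes split into at least two cyclically ordered classes, and every edge of $M$ leads from one class to the next.

### 7.2 Proof of Lemma 1

Let $z(t)\in\mathcal D$. Then $x_i(t+1)$ is a convex combination of $1-h\delta_i\in[0,1]$ and $h(B_fz(t))_i\in[0,h\kappa_i]\subset[0,1]$. Likewise, $w_j(t+1)$ is a convex combination of $w_j(t)$ and $(Rz(t))_{n+j}\in[0,w_{\max}]$. So $z(t+1)\in\mathcal D$.

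For every $i$ we have $\alpha_i(t)g_i(z(t))=h(B_fz(t))_i$, so (6) is a rearrangement of (2). Finally, Assumption 3 gives $\alpha_i(t)\le h(\delta_i+\kappa_i)\le1$ for $i\le n$. ∎

### 7.3 Two elementary lemmas

**Lemma 2.** *Let $\xi,\gamma$ be bounded real sequences with $\xi(t+1)=(1-\alpha(t))\xi(t)+\alpha(t)\gamma(t)$, where $\alpha(t)\in[0,1]$ and $\sum_t\alpha(t)=\infty$. Then $\underline\gamma\le\underline\xi\le\overline\xi\le\overline\gamma$.*

**Proof.** If $\gamma(t)\le c$ for all $t\ge T$, then

$$
\xi(t)-c\le(\xi(T)-c)\prod_{\tau=T}^{t-1}(1-\alpha(\tau))\longrightarrow0 .
$$

Hence $\overline\xi\le\overline\gamma$. Changing signs gives the lower bound. ∎

Under Assumptions 1–3, apply Lemma 2 to each coordinate of (6). Since $g$ is continuous and order preserving, every solution satisfies

$$
\overline z\le g(\overline z),\qquad \underline z\ge g(\underline z). \tag{10}
$$

Since (6) is a convex combination, we also have the following rule for any fixed $y\ge\mathbf 0$.

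**(T)** If $g(y)\ge y$, then $z(t)\ge y$ implies $z(t+1)\ge y$. If $g(y)\le y$, then $z(t)\le y$ implies $z(t+1)\le y$.

**Lemma 3.** *Under Assumptions 1–2, if $\mathbf 0\le a\le g(a)$, $b\ge g(b)$ and $b\gg\mathbf 0$, then $a\le b$.*

**Proof.** Let $\lambda=\max_{i\le n}a_i/b_i$. For $j>n$, the function $g_j$ is a nonnegative linear form in the first $n$ coordinates, so $a_j\le g_j(a)\le\lambda g_j(b)\le\lambda b_j$. Thus $a\le\lambda b$.

Suppose that $\lambda>1$, and let $i\le n$ attain the maximum. Since $g_i(b)>0$, formula (5) gives

$$
a_i\le g_i(a)\le g_i(\lambda b)<\lambda g_i(b)\le\lambda b_i=a_i ,
$$

a contradiction. ∎

### 7.4 Proof of Theorem 1

By (9), $g(\varepsilon u)\le\varepsilon Ru\le\varepsilon u$ for every $\varepsilon>0$. Rule (T) gives stability. By (10) and Lemma 3, $\overline z\le\varepsilon u$ for every $\varepsilon>0$, so $z(t)\to\mathbf 0$. ∎

### 7.5 Proof of Theorem 2

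*Step 1: if $z(0)\neq\mathbf 0$, then $\underline z\gg\mathbf 0$.* Positivity propagates by two rules.

- **(P1)** If $x_i(t)>0$, then $x_i(t+1)\ge(1-h\delta_i)x_i(t)>0$.
- **(P2)** If $z_j(t)>0$ and $(B_f)_{ij}>0$, then $z_i(t+1)>0$, by (6).

Every resource has an edge to a group, so some group is infected from time $1$ onwards. A node at distance $r$ from that group is positive from time $1+r$ onwards. Hence $z(T)\gg\mathbf 0$ for some $T$.

As $\varepsilon\downarrow0$, we have $g(\varepsilon u)/\varepsilon\to Ru\gg u$. Choose $\varepsilon>0$ with $g(\varepsilon u)\ge\varepsilon u$ and $z(T)\ge\varepsilon u$. Then (T) gives $\underline z\ge\varepsilon u$.

*Step 2: existence, uniqueness and convergence.* Let $z(t)$ and $y(t)$ be any two solutions with nonzero initial states, possibly the same solution. By Step 1, (10) and Lemma 3,

$$
\overline z\le\underline y\le\overline y\le\underline z .
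$$

Hence all such solutions converge to one and the same point $z^*\gg\mathbf 0$ of $\mathcal D$. By (10), $g(z^*)=z^*$, so $z^*$ is an equilibrium. Any nonzero equilibrium is itself such a solution, and so equals $z^*$.

*Step 3: stability.* Let $0<\theta<1$. By (5), $g((1-\theta)z^*)\ge(1-\theta)z^*$ and $g((1+\theta)z^*)\le(1+\theta)z^*$. By (T), no solution leaves the box

$$
(1-\theta)z^*\le z\le(1+\theta)z^*. \tag{11}
$$

These boxes are arbitrarily small neighbourhoods of $z^*$, so $z^*$ is stable. The healthy state is unstable because solutions starting arbitrarily close to it converge to $z^*$. ∎

### 7.6 Proof of Proposition 3

By (6), the equilibria are the fixed points of $g$ in $\mathcal D$. Decreasing $h$ changes neither $g$, nor $\mathcal D$, nor the sign of $\rho-1=h\,s_1(B_f-D_f)$. For small $h$, Assumption 3 holds. The assertions about equilibria therefore follow from Theorems 1 and 2.

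Now let $\rho\le1$, with the original $h$. We have

$$
\mathbf 0\le z(t+1)=Mz(t)-hZ(t)B_fz(t)\le Mz(t).
$$

Together with $Mu\le u$, this gives stability. It also gives convergence to $\mathbf 0$ when $\rho<1$.

Suppose that $\rho=1$ and $M$ is primitive. Then $v^\top z(t)$ decreases to some $c\ge0$. In $z(t+r)\le M^rz(t)$, let $r\to\infty$ and then $t\to\infty$ to obtain $\overline z\le cu$. Every accumulation point $y$ of the solution satisfies $y\le cu$ and $v^\top y=c$, so $y=cu$. Thus the solution converges. Its limit is an equilibrium, hence $\mathbf 0$.

Suppose that $\rho=1$ and $M$ is not primitive. If $z$ is supported in one cyclic class, then $Mz$ and $B_fz$ are supported in the next, so $ZB_fz=\mathbf 0$. A nonzero solution starting in one class is therefore $M^tz(0)$, and $v^\top z(t)$ is a positive constant. ∎

### 7.7 Proof of Theorem 4

Lemma 1 holds at each time, with $R(t)=D_f(t)^{-1}B_f(t)$ and the corresponding target $g^t$. Since $g^t(z^*)=z^*$, formula (5) shows that $G(\lambda):=g^t(\lambda z^*)$ does not depend on $t$:

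$$
G_i(\lambda)=\frac{\lambda x^*_i}{1+(\lambda-1)x^*_i}\quad(i\le n),\qquad G_i(\lambda)=\lambda z_i^*\quad(i>n). \tag{12}
$$

By (T), each of the two inequalities in (11) is preserved. So $z^*$ is stable.

*Positivity.* Let $z(0)\ne\mathbf 0$. On a fixed graph, $z(t)\gg\mathbf 0$ eventually, as in Appendix 7.5.

In the symmetric case, (P1) and (P2) show that the set $S$ of infected groups is eventually constant and nonempty. From then on, each contaminated resource has a neighbouring group, which lies in $S$ by (P2). By symmetry and (P2), the resource remains contaminated. So the support of $z(t)$ is eventually nondecreasing, hence eventually constant. By (P2) no edge leaves it, and so it contains every node.

In both cases, the lower inequality in (11) holds at some time for some $\theta<1$. Therefore $\underline z\gg\mathbf 0$.

*Sufficiency of (7).* Put $\mu=\max_{i\le n}\overline x_i/x_i^*$ and $\nu=\min_{i\le n}\underline x_i/x^*_i$, so that $0<\nu\le\mu$. By (7), Lemma 2 applies to every coordinate. The resource targets are nonnegative linear forms in $x$ that take the values $w^*$ at $x^*$. Hence Lemma 2 gives $\nu w^*\le\underline w\le\overline w\le\mu w^*$.

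Consequently, whenever $0<\nu'<\nu$ and $\mu'>\mu$, we eventually have $\nu'z^*\le z(t)\le\mu'z^*$. The targets then lie between $G(\nu')$ and $G(\mu')$, and Lemma 2 gives

$$
G(\nu)\le\underline z\le\overline z\le G(\mu).
$$

At the indices attaining $\mu$ and $\nu$, formula (12) forces $\mu\le1$ and $\nu\ge1$. Thus $z(t)\to z^*$.

*Necessity of (7).* The vector $R(t)z^*$ does not depend on $t$, so the entries of $R(t)$ are bounded. By (6), there is a constant $C$ such that $|z_i(t+1)-z_i(t)|\le Cd_i(t)$ for all solutions in $\mathcal D$.

Suppose that $\sum_td_i(t)<\infty$ for some $i$. Choose $T$ with $C\sum_{t\ge T}d_i(t)<z_i^*/3$. By continuity, every sufficiently small nonzero initial state gives $z_i(T)<z^*_i/3$. Then $z_i(t)<2z_i^*/3$ for all $t\ge T$. ∎

### 7.8 Proof of Theorem 5

The set $\mathcal E$ is invariant. Nonnegativity is clear from (8), and the resources are bounded as in Lemma 1. The total $\sigma_i=\sum_ax_i^a$ satisfies

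$$
\sigma_i(t+1)\le\sigma_i(t)+(1-\sigma_i(t))\,h\sum_a\kappa^a_i\le1 .
$$

Put $q^a_i=\sum_{b\ne a}x^b_i$ for $i\le n$, and $q^a_i=0$ for $i>n$. With the weights of Lemma 1, equation (8) becomes

$$
z^a_i(t+1)=(1-\alpha^a_i(t))\,z^a_i(t)+\alpha^a_i(t)\,(1-q^a_i(t))\,g^a_i(z^a(t)). \tag{13}
$$

Competition thus only lowers the target. The upper bounds in (10) and (T) remain valid, and Appendix 7.4 uses only these. So each virus $a\ne k$ tends to $\mathbf 0$, and stays small if it starts small. This settles the case $z^k(1)=\mathbf 0$ and the stability relative to $\mathcal H$.

From now on we omit the superscript $k$ and assume $z(1)\ne\mathbf 0$. We know that $q(t)\to\mathbf 0$, and we repeat the three steps of Appendix 7.5.

*Step 1.* Since $\kappa^k_i>0$, we have $h\sum_{a\ne k}\kappa^a_i<1$. Summing (8) over $a\ne k$ gives, for $i\le n$,

$$
q_i(t+1)\le q_i(t)\max_{a\ne k}(1-h\delta^a_i)+(1-q_i(t))\,h\sum_{a\ne k}\kappa^a_i<1 .
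$$

Hence (P2) holds for $t\ge1$, by (13), while (P1) holds for all $t$. So $z(t)\gg\mathbf 0$ eventually.

Choose $\eta\in(0,1)$ with $(1-\eta)Ru\gg u$. Choose $T$ such that $z(T)\gg\mathbf 0$ and $q_i(t)\le\eta$ for all $i$ and all $t\ge T$. For small $\varepsilon>0$, both $(1-\eta)g(\varepsilon u)\ge\varepsilon u$ and $z(T)\ge\varepsilon u$ hold. By (13), $z(t)\ge\varepsilon u$ for all $t\ge T$.

*Step 2.* Since $q(t)\to\mathbf 0$, Lemma 2 applied to (13) gives (10) unchanged. Lemma 3 then yields $\overline z\le z^*\le\underline z$. This proves i).

*Step 3.* Fix $\theta\in(0,1)$. If the other viruses start close enough to $\mathbf 0$, then $q_i(t)\le\theta x_i^*$ for all $t$ and all $i\le n$. By (5),

$$
(1-q_i(t))\,g_i((1-\theta)z^*)=\frac{1-q_i(t)}{1-\theta x^*_i}\,(1-\theta)x^*_i\ \ge\ (1-\theta)x_i^*. \tag{14}
$$

The resource equations and the upper bound are unaffected, so the box (11) is still invariant. This proves ii).

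For iii), note that $z(1)\ge(I-hD_f)z(0)$, and that $I-hD_f$ has positive diagonal under the stated condition. ∎

### 7.9 Proof of Theorem 6

The invariance of $\mathcal E$, identity (13) and the bound $q_i(t+1)<1$ are one-step statements, so they remain valid.

For $a\ne k$, let $g^a$ be the map (4) built from $(D^a_{f\min})^{-1}B^a_{f\max}$. The target of virus $a$ is at most $g^a(z^a(t))$, and its weights are bounded away from zero. The matrix $I-hD^a_{f\min}+hB^a_{f\max}$ is nonnegative and irreducible, so the argument of Appendix 7.4 applies to $g^a$. Thus virus $a$ tends to $\mathbf 0$, and stays small if it starts small.

For virus $k$, inequality (14) holds at every time at which $q_i(t)\le\theta x_i^*$, by (12). Parts ii) and iii) follow as before, as does the case $z(1)=\mathbf 0$.

Let $z(1)\ne\mathbf 0$. The positivity argument of Appendix 7.7, started at time $1$, gives $z(t)\gg\mathbf 0$ eventually. Choose $T$ such that $z(T)\gg\mathbf 0$ and $q_i(t)\le x^*_i/2$ for all $i\le n$ and $t\ge T$. Then choose $\theta\in[1/2,1)$ with $z(T)\ge(1-\theta)z^*$. By (14) this bound persists, so $\underline z\gg\mathbf 0$.

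The factor $1-q_i(t)$ tends to $1$, so it does not change the upper or lower limit of any target. The sufficiency argument of Appendix 7.7 therefore gives $z(t)\to z^*$. ∎
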